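# An exact existence criterion for autonomous nonconvex control problems with analytic state terms.

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the autonomous system $y'=G(y)+H(u)$ with running cost $g(y)+h(u)$ and a terminal cost, where $g$ and $G$ are real-analytic on an open convex set. We consider feasible problems whose trajectories stay in a compact subset. An optimal control exists for every choice of the compact control set, the control terms $h,H$, the horizon and the end conditions if and only if $g+\lambda\cdot G$ is quasiconcave for every $\lambda$. For problems with a Lipschitz terminal cost and a prescribed a priori bound on the adjoint state, the same criterion holds with $\lambda$ restricted to a ball. In this setting, the concavity assumed by Cellina and Colombo and by Roubíček can therefore be replaced by convexity of superlevel sets, and by nothing weaker. If $h$ may depend on time, concavity is necessary. The proof replaces Bauer's extremal principle by a splitting of one trajectory into two, which run on different clocks and are rejoined by the Borsuk–Ulam theorem.

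**Key words.** optimal control, existence without convexity, quasiconcavity, Young measures, time reparametrization, Borsuk–Ulam theorem, Baire category.

**2020 Mathematics Subject Classification.** 49J15, 49J05, 49J45.

## 1. Introduction.

Without convexity in the control, the existence of a solution depends on the way the state enters the problem. The model case is

$$
\text{(1.1)}\quad\begin{cases}\text{Minimize}&\displaystyle\int_0^T g(y(t))+h(u(t))\,dt&\text{(cost functional)}\\ \text{subject to}&y'(t)=u(t)\in\mathbb R^n,&\text{(state equation)}\\ &y(0)=y_0,\quad y(T)=y_1.&\text{(end conditions)}\end{cases}
$$

Suppose that $g$ has a strict local minimum at $y_0=y_1$ along a line with direction $e$. Let $h(\pm e)=0$, and $h=+\infty$ elsewhere. For small $T$, ever finer zigzags approach the value $Tg(y_0)$, and no control attains it. If instead $g$ is concave, Cellina and Colombo [5] showed that (1.1) is solvable for every lower semicontinuous $h$, under the usual coercivity conditions.

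Their theorem continues the work of Neustadt [12] on linear systems. It was developed further by Raymond [15, 16], by Bressan and Piccoli [3], and by Balder [1], who derived it from Bauer's extremal principle [2]. Roubíček [18] extended Balder's method to the nonlinear equation $y'=G(t,y)+H(t,u)$ with a free end point. He requires $g$ to be so strongly concave that $g+\lambda\cdot G$ stays concave for all $\lambda$ up to an a priori bound on the adjoint state. These results leave two questions:

- Which state terms $g,G$ guarantee existence whatever the control terms are?
- Is there any obstruction other than the zigzag described above?

For a scalar state, concavity is known not to be necessary; see Marcellini [10], Monteiro Marques and Ornelas [11], and Fusco, Marcellini and Ornelas [7]. Those results rely on the ordering of the real line. For vector states, Cellina and Ornelas [6] and Pedregal and Tiago [13] avoid concavity by restricting the dependence on the control. We know of no earlier answer to the first question for autonomous vector problems.

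We answer both questions for autonomous problems in which state and control are additively separated and $g,G$ are real-analytic. The exact condition is that $g+\lambda\cdot G$ be *quasiconcave*, i.e. that its superlevel sets be convex. In particular, for analytic $g$ the zigzag is the only obstruction in (1.1), in every dimension. For example, (1.1) with $g(y)=e^{-|y|^2}$ is solvable for every lower semicontinuous superlinear $h$ for which it is feasible.

Bauer's principle does not give this, because an integral of a quasiconcave function need not be quasiconcave. For $n=1$ and $g(y)=e^y$ it is even strictly convex. We split a relaxed trajectory $y$ into two copies $y\pm d$ and let a feedback decide how much time each copy spends at each stage. Quasiconcavity says that one of the two positions is at least as cheap as the midpoint, and the cheaper copy receives more time. The feedback is odd in $d$. The Borsuk–Ulam theorem can therefore bring both copies back to $y$, exactly and at the same instant, with no controllability assumption.

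Several ingredients have precedents. The sign functions in Lemma 1 come from the theorem of Hobby and Rice [8] and its proof by Pinkus [14]. Time changes were used for a different class of nonconvex problems in [6]. The Baire argument goes back to Cellina [4]; see also [3]. The doubling inequality in Lemma 3 is a known property of analytic families; see Roytwarf and Yomdin [19]. The counterexamples are singular arcs of the kind detected by Kelley's test [9], and we estimate them by the increment formula used in [18].

Section 2 proves the criterion, together with a sufficient condition for nonsmooth data. Section 3 treats (1.1) with unbounded controls, a class of $C^1$ potentials, and a multiplicative coupling of state and control. Section 4 shows that concavity becomes the exact condition once $h$ may depend on time.

## 2. Main results.

Let $D\subset\mathbb R^n$ be open and convex. Let $g:D\to\mathbb R$ be continuous and $G:D\to\mathbb R^n$ locally Lipschitz. We consider

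$$
(\mathsf P)\quad\begin{cases}\text{Minimize}&\displaystyle\int_0^T g(y(t))+h(u(t))\,dt+\varphi(y(T))&\text{(cost functional)}\\ \text{subject to}&y'=G(y)+H(u),\quad y(0)=y_0,&\text{(state equation)}\\ &u\text{ measurable},\quad u(t)\in S\ \text{ a.e.}&\text{(control constraints)}\end{cases}
$$

Here $T>0$, $y_0\in D$, and $S$ is a nonempty compact subset of some $\mathbb R^m$. The maps $h:S\to\mathbb R$ and $H:S\to\mathbb R^n$ are continuous. The function $\varphi:D\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, so closed terminal constraints are included.

A relaxed control is a Borel family $\nu=(\nu_t)$ of probability measures on $S$. It is *ordinary* if $\nu_t$ is a Dirac measure for a.a. $t$, and is then identified with a control $u$. Writing $\langle\nu_t,f\rangle=\int f\,d\nu_t$, the relaxed problem is

$$
(\mathsf{RP})\quad\begin{cases}\text{Minimize}&\displaystyle\Phi(\nu):=\int_0^T g(y(t))+\langle\nu_t,h\rangle\,dt+\varphi(y(T))\\ \text{subject to}&y'=G(y)+\langle\nu_t,H\rangle,\quad y(0)=y_0.\end{cases}
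$$

We call the data $(T,y_0,S,h,H,\varphi,Q)$ *admissible* if $Q\subset D$ is compact and convex, every relaxed trajectory $y(\nu)$ exists on $[0,T]$ and lies in the interior of $Q$, and some control has finite cost. If $D=\mathbb R^n$ and $G$ grows at most linearly, a large ball serves as $Q$.

We use the following standard facts for admissible data [17, 20]. The relaxed controls form a compact metrizable space in the weak\* topology, and the ordinary ones are dense in it. The map $\nu\mapsto y(\nu)$ is continuous into $C([0,T];\mathbb R^n)$. Hence $\Phi$ is lower semicontinuous, and it is continuous if $\varphi$ is finite and continuous. In particular, the set $\mathcal M$ of solutions of $(\mathsf{RP})$ is nonempty and compact.

Put

$$
\text{(2.1)}\qquad K_\lambda:=g+\lambda\cdot G,\qquad L:=\big(\operatorname{Lip}_Q\varphi+T\operatorname{Lip}_Qg\big)\,e^{T\operatorname{Lip}_QG},
$$

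with $L=+\infty$ unless $\varphi$ and $g$ are finite and Lipschitz on $Q$. The function $K_\lambda$ is the state part of the Hamiltonian, and $L$ is the Gronwall bound on the adjoint state. Fix $\Lambda\in(0,+\infty]$. For $\Lambda=+\infty$, the condition $L\le\Lambda$ is void, and $|\lambda|\le\Lambda$ means $\lambda\in\mathbb R^n$.

We call a family of functions *balanced at* $r\in D$ if there is $\varepsilon\in(0,\frac12]$, smaller than the distance from $r$ to $\partial D$, such that every member $K$ satisfies

$$
\text{(2.2)}\qquad K(r)\ \ge\ (1-\varepsilon)\min_\pm K(r\pm d)+\varepsilon\max_\pm K(r\pm d)\qquad\text{for }|d|\le\varepsilon .
$$

This inequality persists when $\varepsilon$ is decreased. Every family of concave functions is balanced. Our sufficient condition is

$$
\text{(2.3)}\qquad\begin{array}{l}K_\lambda\text{ is quasiconcave on }D\text{ for }|\lambda|\le\Lambda,\text{ and}\\ \{K_\lambda;\ |\lambda|\le\Lambda\}\text{ is balanced at every point of }D.\end{array}
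$$

Lemma 3 will show that the second line follows from the first for analytic data. We begin with the topological step.

**Lemma 1.** *Let $I$ be a compact interval and $\mathbb B=\{d\in\mathbb R^n;\ |d|\le\varepsilon\}$. Let $A,B:I\times\mathbb B\to\mathbb R^n$ be measurable in $t$ and uniformly Lipschitz in $d$, with $A$ odd and $B$ even in $d$. Let $e:I\to\mathbb R^n$ be measurable, and suppose that $|A|+|B|+|e|\le M(t)$ with $\int_IM<\varepsilon$.*

*Let $\Theta(t,d)\subset[-1,1]$ be nonempty closed intervals with Borel measurable end points. Suppose that $\Theta(t,\cdot)$ has closed graph and $\Theta(t,-d)=-\Theta(t,d)$.*

*Then there are an absolutely continuous $d:I\to\mathbb B$ and measurable $\theta:I\to[-1,1]$, $\sigma:I\to\{-1,1\}$ such that $|d|\le\int_IM$ and*

$$
\text{(2.4)}\qquad d'=A(t,d)+\theta B(t,d)+\sigma e,\qquad\theta(t)\in\Theta(t,d(t))\quad\text{a.e.},
$$

$$
\text{(2.5)}\qquad d=0\ \text{ at both ends of }I,\qquad\int_I\theta\,dt=\int_I\sigma\,dt=0 .
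$$

*Proof.* The midpoint of $\Theta(t,d)$ is a Borel function, odd in $d$. Convolve it in $d$ with a nonnegative even mollifier supported in the ball of radius $1/j$. The result $\vartheta_j(t,d)$ is defined for $|d|\le\varepsilon-1/j$ and takes values in $[-1,1]$. It is odd and uniformly Lipschitz in $d$. Take $j$ so large that $\int_IM<\varepsilon-1/j$.

Let $I=[a,b]$. For $\xi$ in the unit sphere of $\mathbb R^{n+3}$, divide $I$ into consecutive intervals of lengths $\xi_i^2|I|$, and put $\sigma_\xi=\operatorname{sign}\xi_i$ on the $i$-th interval. The maps $\xi\mapsto\sigma_\xi$ and $\xi\mapsto\sigma_\xi e$ are odd and continuous into $L^1$. The problem

$$
d'=A(t,d)+\vartheta_j(t,d)B(t,d)+\sigma_\xi e,\qquad d(a)=0,
$$

has a unique solution $d_\xi$ on $I$, and $|d_\xi|\le\int_IM$. This solution depends continuously on $\xi$, and uniqueness gives $d_{-\xi}=-d_\xi$. Thus

$$
\xi\mapsto\Big(d_\xi(b),\ \int_I\vartheta_j(t,d_\xi(t))\,dt,\ \int_I\sigma_\xi\,dt\Big)\in\mathbb R^{n+2}
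$$

is odd and continuous. By the Borsuk–Ulam theorem it has a zero $\xi^j$. Let $d_j$ be the corresponding solution and $\theta_j(t)=\vartheta_j(t,d_j(t))$.

Since $|d_j'|\le M$, along a subsequence we have $\xi^j\to\xi$, $d_j\to d$ uniformly, and $\theta_j\to\theta$ weakly\* in $L^\infty(I)$. The differential equation is affine in $\theta_j$. It therefore passes to the limit with $\sigma=\sigma_\xi$, and so does (2.5).

For each $t$, the number $\theta_j(t)$ is an average of points of the sets $\Theta(t,\tilde d)$ with $|\tilde d-d_j(t)|\le1/j$. By the closed graph property, its distance from the interval $\Theta(t,d(t))$ tends to zero. Dominated convergence then shows that the weak\* limit $\theta$ lies a.e. between the end points of this interval. □

To measure how far a relaxed control is from being ordinary, put

$$
\zeta_i(s)=\frac12+\frac1\pi\arctan s_i,\qquad J_i(\nu)=\int_0^T\langle\nu_t,\zeta_i\rangle^2\,dt,\qquad i=1,\dots,m.
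$$

Each $J_i$ is weakly\* lower semicontinuous. A probability measure is a Dirac measure precisely when all the $\zeta_i$ have variance zero with respect to it.

**Lemma 2.** *Assume (2.3), and let the data be admissible with $L\le\Lambda$. Let $\nu$ be a relaxed control of finite cost which is not ordinary. Then there are an index $i$, a number $c>0$, and two sequences of relaxed controls $\nu^{+,N},\nu^{-,N}$ converging to $\nu$, such that*

$$
\text{(2.6)}\qquad\Phi(\nu^{+,N})+\Phi(\nu^{-,N})\le2\Phi(\nu),
$$

$$
\text{(2.7)}\qquad J_i(\nu^{+,N})+J_i(\nu^{-,N})\ge2J_i(\nu)+c .
$$

*Proof.* *Step 1: the feedback.* Let $y=y(\nu)$. Choose $\zeta=\zeta_i$ such that, with

$$
\bar\zeta(t)=\langle\nu_t,\zeta\rangle,\qquad V(t)=\langle\nu_t,(\zeta-\bar\zeta(t))^2\rangle,
$$

the set $\{V>0\}$ has positive measure. For small $\varepsilon>0$, the closed $\varepsilon$-neighbourhood of $y([0,T])$ lies in $Q$, and the Borel set

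$$
E=\{t;\ V(t)>0,\ \text{(2.2) holds at }r=y(t)\text{ for all }K_\lambda\text{ with }|\lambda|\le\Lambda\}
$$

has positive measure. Fix such an $\varepsilon$. Put $w=\varepsilon$ on $E$ and $w=0$ elsewhere.

For $|d|\le\varepsilon$, let $\Theta(t,d)$ be the set of those $\theta$ with $|\theta|\le1-w(t)$ for which

$$
\text{(2.8)}\qquad\frac{1+\theta}2K_\lambda(y(t)+d)+\frac{1-\theta}2K_\lambda(y(t)-d)-K_\lambda(y(t))\le0\qquad\text{for all }|\lambda|\le\Lambda .
$$

For each single $\lambda$, a suitable $\theta$ exists. If $t\in E$, one of $\pm(1-2\varepsilon)$ works by (2.2). If $t\notin E$, one of $\pm1$ works by quasiconcavity. The left side of (2.8) is affine in $\theta$ and in $\lambda$ separately. By the minimax theorem, one $\theta$ therefore serves all $\lambda$ in any compact ball contained in $\{|\lambda|\le\Lambda\}$. For $\Lambda=+\infty$, compactness of $[-1,1]$ gives one that serves all $\lambda$.

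Thus $\Theta(t,d)$ is a nonempty closed interval, and it is odd in $d$. It has closed graph as a function of $(y(t),w(t),d)$. Its end points are semicontinuous in these variables, hence Borel in $(t,d)$.

*Step 2: the two copies.* Define the bounded functions

$$
\begin{aligned}A(t,d)&=\tfrac12\big(G(y(t)+d)-G(y(t)-d)\big),\\ B(t,d)&=\tfrac12\big(G(y(t)+d)+G(y(t)-d)\big)+\langle\nu_t,H\rangle,\\ e(t)&=w(t)\,\langle\nu_t,(\zeta-\bar\zeta(t))H\rangle .\end{aligned}
$$

Divide $[0,T]$ into $N$ equal intervals. For large $N$, Lemma 1 applies on each of them. Joining the results gives $d,\theta,\sigma$ on $[0,T]$; we suppress their dependence on $N$. Put

$$
\text{(2.9)}\qquad\beta(t,s)=\theta(t)+\sigma(t)w(t)\big(\zeta(s)-\bar\zeta(t)\big),\qquad\mu_t^\pm=\big(1\pm\beta(t,\cdot)\big)\nu_t,\qquad Y^\pm=y\pm d .
$$

Since $|\beta|\le1$, the measures $\mu_t^\pm$ are nonnegative. Their masses are $1\pm\theta(t)$, and $\mu_t^++\mu_t^-=2\nu_t$. Adding (2.4) to the state equation, and subtracting it, gives

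$$
\text{(2.10)}\qquad(Y^\pm)'=(1\pm\theta)G(Y^\pm)+\langle\mu_t^\pm,H\rangle-z,\qquad Y^\pm(0)=y_0,\quad Y^\pm(T)=y(T),
$$

where

$$
z=\frac{1+\theta}2G(Y^+)+\frac{1-\theta}2G(Y^-)-G(y).
$$

Taking the supremum over $\lambda$ in (2.8), we obtain

$$
\text{(2.11)}\qquad\frac{1+\theta}2g(Y^+)+\frac{1-\theta}2g(Y^-)\le g(y)-\Lambda|z|\qquad\text{a.e.}
$$

For $\Lambda=+\infty$, this means that $z=0$ and the last term is absent.

*Step 3: the two clocks.* The functions $\tau^\pm(t)=\int_0^t(1\pm\theta)$ are nondecreasing. By (2.5) they fix all division points. Let $\pi^\pm(x)=\min\{t;\ \tau^\pm(t)=x\}$. Since $\{x;\ \pi^\pm(x)\le t\}=[0,\tau^\pm(t)]$, the map $\pi^\pm$ carries Lebesgue measure to $(1\pm\theta)\,dt$. Hence

$$
\nu_x^\pm:=\frac{\mu^\pm_{\pi^\pm(x)}}{1\pm\theta(\pi^\pm(x))}
$$

is defined for a.a. $x\in[0,T]$ and is a relaxed control. For every Borel function $f$ which is bounded below,

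$$
\text{(2.12)}\qquad\int_0^{\tau^\pm(t)}\langle\nu_x^\pm,f(x,\cdot)\rangle\,dx=\int_0^t\langle\mu_x^\pm,f(\tau^\pm(x),\cdot)\rangle\,dx .
$$

As the problem is autonomous, (2.12) shows that $X^\pm:=y(\nu^\pm)\circ\tau^\pm$ satisfies

$$
(X^\pm)'=(1\pm\theta)G(X^\pm)+\langle\mu_t^\pm,H\rangle,\qquad X^\pm(0)=y_0,
$$

and that

$$
\Phi(\nu^\pm)=\int_0^T(1\pm\theta)g(X^\pm)+\langle\mu_t^\pm,h\rangle\,dt+\varphi(X^\pm(T)).
$$

Compare $X^\pm$ with (2.10). Since $\int_0^T(1\pm\theta)\,dt=T$, Gronwall's inequality gives

$$
|X^\pm-Y^\pm|\le e^{T\operatorname{Lip}_QG}\|z\|_{L^1}.
$$

If $\Lambda=+\infty$, then $X^\pm=Y^\pm$, and (2.6) follows from (2.11). If $\Lambda<+\infty$, replacing $X^\pm$ by $Y^\pm$ changes each cost by at most $L\|z\|_{L^1}$. Therefore

$$
\tfrac12\big(\Phi(\nu^+)+\Phi(\nu^-)\big)\le\Phi(\nu)+(L-\Lambda)\|z\|_{L^1}\le\Phi(\nu),
$$

which is again (2.6).

*Step 4: convergence and gain.* Let $N\to\infty$. Then $\tau^\pm(t)\to t$ uniformly. The functions $\theta$ and $\sigma$ are bounded and have mean zero on each interval of the division, so they tend to zero weakly\* in $L^\infty$. By (2.9), and by (2.12) with continuous $f$, we get $\nu^\pm\to\nu$.

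Finally, $\langle\mu_t^\pm,\zeta\rangle=(1\pm\theta)\bar\zeta\pm\sigma wV$. The same change of variables gives

$$
J_i(\nu^\pm)=\int_0^T(1\pm\theta)\bar\zeta^2\pm2\sigma wV\bar\zeta\,dt+\int_E\frac{\varepsilon^2V^2}{1\pm\theta}\,dt .
$$

Since $(1+\theta)^{-1}+(1-\theta)^{-1}\ge2$ on $E$, inequality (2.7) holds with $c=2\varepsilon^2\int_EV^2\,dt$. This number is positive and independent of $N$. □

**Proposition 1.** *Assume (2.3), and let the data be admissible with $L\le\Lambda$. Then $(\mathsf P)$ has an optimal control, and $\min(\mathsf P)=\min(\mathsf{RP})$. Moreover, the ordinary controls form a residual subset of $\mathcal M$.*

*Proof.* A real-valued lower semicontinuous function on a compact metric space is continuous at the points of a dense $G_\delta$ set. Hence the restrictions of $J_1,\dots,J_m$ to $\mathcal M$ are all continuous at every point of a dense $G_\delta$ subset of $\mathcal M$.

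Suppose that such a point $\nu$ is not ordinary. By (2.6) and the minimality of $\nu$, both sequences from Lemma 2 lie in $\mathcal M$. They converge to $\nu$, so (2.7) contradicts the continuity of $J_i|_{\mathcal M}$ at $\nu$. Thus $\nu$ is ordinary, and it solves $(\mathsf P)$. □

We next show that quasiconcavity implies balance for regular data.

**Lemma 3.** *(a) If $g,G$ are real-analytic and $K_\lambda$ is quasiconcave for $|\lambda|\le\Lambda$, then (2.3) holds.*

*(b) A quasiconcave function $g\in C^1(D)$ is balanced at every noncritical point and at every point of global maximum.*

*Proof.* (a) Fix $r\in D$. Let $p=(\alpha,\lambda,e)$ range over the compact set defined by $\alpha^2+|\lambda|^2=1$ and $|e|=1$. For small real $x$, put

$$
F(p,x)=(\alpha g+\lambda\cdot G)(r+xe)-(\alpha g+\lambda\cdot G)(r)=\sum_{j\ge0}c_j(p)x^j .
$$

We claim that there are $C\ge1$ and $a_0>0$ such that

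$$
\text{(2.13)}\qquad\max_{|x|\le a}|F(p,x)|\le C\max_{-a\le x\le0}|F(p,x)|\qquad\text{for all }p\text{ and }0<a\le a_0 .
$$

By compactness, it suffices to prove this for $p$ near a given $p_0$. The ring of analytic germs at $p_0$ is Noetherian, so finitely many coefficients $c_0,\dots,c_k$ generate the ideal of all the $c_j$. Let $\mathfrak a$ be the ideal they generate in the local ring of analytic germs at $(p_0,0)$. The germ $\sum_{j>k}c_j(p)x^{j-k-1}$ belongs to $\mathfrak a+(x^l)$ for every $l$. By Krull's intersection theorem it belongs to $\mathfrak a$. Thus, near $(p_0,0)$,

$$
F(p,x)=\sum_{j\le k}c_j(p)x^j+x^{k+1}\sum_{j\le k}c_j(p)R_j(p,x)
$$

with bounded functions $R_j$.

Let $a\le1$ be small and $M=\max_{j\le k}|c_j(p)|a^j$. On $[-a,a]$, the first sum is bounded by $(k+1)M$ and the second term by $C_1aM$. All norms on polynomials of degree at most $k$ are equivalent. After rescaling, the maximum modulus of the first sum on $[-a,0]$ is therefore at least $\gamma M$, where $\gamma>0$ depends only on $k$. This proves (2.13) once $C_1a\le\gamma/2$.

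Now let $K=K_\lambda$ with $|\lambda|\le\Lambda$, and let $d=ae$ with $0<a\le a_0$. If both values $K(r\pm d)$ are at most $K(r)$, then (2.2) is clear. Otherwise we may suppose that $K(r+d)>K(r)$. Quasiconcavity then gives

$$
K(r-d)\le K(r+xe)\le K(r)\qquad\text{for }-a\le x\le0 .
$$

Since $K$ is a positive multiple of one of the functions defining $F$, (2.13) yields

$$
K(r+d)-K(r)\le C\big(K(r)-K(r-d)\big).
$$

Hence (2.2) holds for every small $\varepsilon\le\min(a_0,1/(1+C))$.

(b) At a global maximum there is nothing to prove. Suppose that $q=\nabla g(r)\ne0$. For small $d$, write $d=d_0+\chi q/|q|^2$ with $\chi=q\cdot d$ and $d_0\perp q$.

We have $g(r+d_0)\le g(r)$. Otherwise $g(r+d_0-\eta q)>g(r)$ for small $\eta>0$, and quasiconcavity would give $q\cdot(d_0-\eta q)\ge0$, which is false. By the mean value theorem between $r+d_0$ and $r+d$,

$$
g(r+d)-g(r)\le\chi+\tfrac12|\chi|
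$$

for all small $d$. Replacing $d$ by $-d$ if necessary, assume $\chi\ge0$. Then $\frac14g(r+d)+\frac34g(r-d)\le g(r)$, which implies (2.2) for small $\varepsilon$. □

It remains to turn any failure of quasiconcavity into a problem without a solution.

**Lemma 4.** *Let $g,G$ be real-analytic, and suppose that $K=K_{\lambda_0}$ is not quasiconcave on $D$. Then for every $\eta>0$ there are admissible data, with $\varphi$ linear and $L\le|\lambda_0|+\eta$, for which $(\mathsf P)$ has no optimal control.*

*Proof.* There are a unit vector $e$, a number $a>0$ and a small open ball $O$ with the following property. For each $r\in O$, the segment $r+[-a,a]e$ lies in $D$, and the minimum $\psi(r)$ of $K$ on it is smaller than the values at both ends.

In both cases below, $Q$ is a fixed small closed ball around the initial point. The data are then admissible for all small $T$, and $L\to|\lambda_0|$ as $T\to0$. Since $\varphi$ is linear, $\inf(\mathsf P)=\min(\mathsf{RP})$. It is thus enough to find a relaxed control $\bar\nu$ with $\Phi(u)>\Phi(\bar\nu)$ for every ordinary control $u$.

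*Case 1: $\nabla K$ vanishes at all the minimum points on all these segments.* Translating a minimum point from one segment to another gives $|\psi(r)-\psi(\tilde r)|\le C|r-\tilde r|^2$. Hence $\psi$ equals a constant $\psi_0$. On the open set $U=O+(-a,a)e$ we therefore have $K\ge\psi_0$, and $Z=\{r\in U;\ K(r)=\psi_0\}$ is nonempty.

The analytic function $K$ is nonconstant on each segment. So there is a least $k\ge2$ such that $\partial_e^kK(y_0)\ne0$ at some point $y_0\in Z$. The function $F=\partial_e^{k-1}K$ vanishes on $Z$, while $\nabla F(y_0)\cdot e\ne0$. Choose $Q\subset U$ so small that

$$
\nabla F\cdot\big(G-G(y_0)\pm e\big)\ne0\quad\text{on }Q,
$$

and put

$$
S=\{-1,1\},\qquad H(s)=-G(y_0)+se,\qquad h(s)=-\lambda_0\cdot H(s),\qquad\varphi(r)=\lambda_0\cdot r .
$$

Then $\Phi=\lambda_0\cdot y_0+\int_0^TK(y)\,dt$. The relaxed control $\bar\nu$ with equal weights on $\pm1$ keeps $y\equiv y_0$, so it is optimal. An ordinary control with the same cost would keep $y$ in $Z$. This would give $\frac{d}{dt}F(y)=0$ a.e., contrary to the choice of $Q$.

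*Case 2: $q_*=\nabla K(r_*)\ne0$ at some minimum point $r_*$.* Then $q_*\perp e$. By analyticity, $r_*$ is a strict local minimum along its segment. Near $r_*$, in the plane through $r_*$ with directions $e$ and $q_*$, the level set of $K$ is a smooth curve

$$
x\mapsto r_*+xe+\omega(x)q_*,
$$

where $\omega(0)=0$ and $\omega(x)<0$ for small $x\ne0$. Hence $\omega''<0$ at some arbitrarily small $x$. Differentiating $K$ twice along the curve there, we find a point $y_0$ and a unit vector $e_0$ with

$$
\text{(2.14)}\qquad q:=\nabla K(y_0)\ne0,\qquad q\cdot e_0=0,\qquad K''(y_0)(e_0,e_0)>0 .
$$

For small $t$, solve

$$
\bar y'=G(\bar y)+tq,\qquad\lambda'=-\nabla K_\lambda(\bar y),\qquad\bar y(0)=y_0,\quad\lambda(0)=\lambda_0 .
$$

Let $e(t)$ be the normalized projection of $e_0$ onto $\lambda'(t)^\perp$, and let $p(t)=\int_0^tx\,\lambda'(x)\cdot q\,dx$. With a small $\rho>0$, define

$$
\begin{gathered}S=[0,T]\times\{-1,1\},\qquad\varphi(r)=\lambda(T)\cdot r,\\ H(s)=s_1q+\rho s_2e(s_1),\qquad h(s)=p(s_1)-\lambda(s_1)\cdot H(s).\end{gathered}
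$$

We have $\lambda'(x)\cdot e(x)=0$ and $\lambda'(0)=-q$. If $\rho$ is fixed small enough, then for all small $T$, all $t\in[0,T]$ and all $s\in S$,

$$
\text{(2.15)}\qquad\begin{aligned}h(s)+\lambda(t)\cdot H(s)-p(t)&=\int_{s_1}^t\lambda'(x)\cdot\big[(s_1-x)q+\rho s_2\big(e(s_1)-e(x)\big)\big]\,dx\\&\ge\tfrac14|q|^2(t-s_1)^2 .\end{aligned}
$$

Let $\bar\nu_t$ give equal weights to $(t,1)$ and $(t,-1)$. Its trajectory is $\bar y$, and $\langle\bar\nu_t,h+\lambda(t)\cdot H\rangle=p(t)$.

Let $u=(u_1,u_2)$ be an ordinary control with trajectory $y$, and put $d=y-\bar y$. Integrating $(\lambda\cdot d)'$ gives the increment formula

$$
\text{(2.16)}\qquad\begin{aligned}\Phi(u)-\Phi(\bar\nu)={}&\int_0^TK_\lambda(y)-K_\lambda(\bar y)-\nabla K_\lambda(\bar y)\cdot d\,dt\\&+\int_0^Th(u)+\lambda\cdot H(u)-p\,dt .\end{aligned}
$$

Let $d^\perp(t)$ be the component of $d(t)$ orthogonal to $e(t)$. In what follows, $c$ and $C$ are positive constants independent of $u$ and of the small number $T$. By (2.14) and the continuity of the Hessian, the first integrand in (2.16) is at least $c|d|^2-C|d^\perp|^2$. The state equations give

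$$
|d'-\rho u_2e(t)|\le C\big(|d|+|u_1-t|\big).
$$

Since $e(\cdot)$ is smooth, it follows that $|(d^\perp)'|\le C(|d|+|u_1-t|)$. As $d^\perp(0)=0$,

$$
\|d^\perp\|_{L^2}\le CT\big(\|d\|_{L^2}+\|u_1-t\|_{L^2}\big).
$$

Together with (2.15), this yields, for small $T$,

$$
\text{(2.17)}\qquad\Phi(u)-\Phi(\bar\nu)\ge c\big(\|d\|_{L^2}^2+\|u_1-t\|_{L^2}^2\big).
$$

If the right side vanished, the state equation would give $\rho u_2e(t)=0$ a.e., which is impossible. □

**Theorem 1.** *Let $g,G$ be real-analytic on the open convex set $D$, and let $0<\Lambda\le+\infty$. The following statements are equivalent:*

*(i) $g+\lambda\cdot G$ is quasiconcave on $D$ whenever $|\lambda|\le\Lambda$;*

*(ii) $(\mathsf P)$ has an optimal control for all admissible data with $L\le\Lambda$;*

*(iii) $(\mathsf P)$ has an optimal control for all admissible data with $L\le\Lambda$ and $\varphi$ linear.*

*For $\Lambda=+\infty$, statement (ii) includes arbitrary closed terminal constraints.*

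*Proof.* Lemma 3(a) and Proposition 1 show that (i) implies (ii). Clearly (ii) implies (iii). Failure of quasiconcavity is a strict inequality between three values of $K_\lambda$, so it is an open condition on $\lambda$. If (i) fails, it therefore fails for some $|\lambda_0|<\Lambda$. Lemma 4 then shows that (iii) fails. □

**Remark 1.** Condition (i) holds with $\Lambda=+\infty$ in each of the following cases.

- $G$ is affine and $g$ is concave. This is the classical case.
- $G$ is constant and $g$ is quasiconcave. Examples are $g=e^{-|r|^2}$ and $g=(r_2-r_1^2)^3$.
- $G=G_0/p$ and $g=g_0/p$, where $G_0$ is affine, $g_0$ is concave, and $p$ is affine and positive on $D$.
- $n=1$, $G$ is monotone, and $g$ is a concave function of $G$.

In the last two cases the nonlinearity of the equation need not be small.

**Remark 2.** For autonomous data and $\varphi=0$, the number $L$ corresponds to the adjoint bound in [18]. The hypotheses of that paper make $K_\lambda$ concave up to this bound. Theorem 1 also covers costs which are far from concave. For instance, let $D$ be a ball, $g=e^{-|r|^2}$, and let $G$ be any map analytic near $\overline D$. For large $M$, the matrix $g''-M\,\nabla g\otimes\nabla g$ is negative definite on $\overline D$. Hence $-e^{-MK_\lambda}$ is concave for small $|\lambda|$, and (i) holds for some $\Lambda>0$.

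**Remark 3.** In the existence proof, analyticity serves only to obtain (2.2). We have not determined whether the balance condition can be omitted from Proposition 1 for arbitrary continuous, or even $C^\infty$, data.

## 3. A generalization: unbounded controls.

We return to (1.1) and allow the state to multiply a function of the control:

$$
(\mathsf P')\quad\begin{cases}\text{Minimize}&\displaystyle\int_0^Th(y'(t))+g(y(t))\,k(y'(t))\,dt\\ \text{subject to}&y\in W^{1,1}(0,T;\mathbb R^n),\quad y(0)=y_0,\quad y(T)=y_1 .\end{cases}
$$

Here $g,k:\mathbb R^n\to\mathbb R$ are continuous, $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous, and

$$
\text{(3.1)}\qquad\lim_{|s|\to\infty}h(s)/|s|=+\infty,\qquad0\le k(s)\le C(1+|s|).
$$

Problem (1.1) is the case $k=1$. Relaxed controls are now families of probability measures on $\mathbb R^n$ with integrable first moments. Their trajectories solve $y'=\int s\,\nu_t(ds)$ and must satisfy both end conditions.

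We call the data $(T,y_0,y_1,h,k)$ *admissible* if they have the properties just listed, some $y$ has finite cost, and the relaxed trajectories are uniformly bounded on each sublevel set of the relaxed cost. The last requirement follows from (3.1) if $g$ is bounded below. It also holds if $\{h<+\infty\}$ is bounded.

**Theorem 2.** *(a) If $g$ is continuous, quasiconcave and balanced at every point, then $(\mathsf P')$ has a solution for all admissible data.*

*(b) Suppose that $g$ is real-analytic, or that $g$ is of class $C^1$ and each of its critical points is a global maximum. Then $(\mathsf P')$ has a solution for all admissible data if and only if $g$ is quasiconcave. The same is true if only $k=1$ is allowed.*

*Proof.* (a) On a sublevel set of the relaxed cost, $g(y)$ is bounded. By (3.1), $\int_0^T\langle\nu_t,h\rangle\,dt$ is bounded there, so the measures $\nu_t(ds)\,dt$ have uniformly integrable first moments. Consequently, every sequence in the sublevel set has a subsequence converging against all continuous integrands of at most linear growth. The trajectories converge uniformly, and the cost is lower semicontinuous. Thus $\mathcal M$ is again nonempty, compact and metrizable, and the $J_i$ are lower semicontinuous on it.

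We repeat the proof of Lemma 2 with $G=0$ and $H(s)=s$, keeping the definitions of $E$ and $w$. Now $A=0$, while $B$ and $e$ are bounded by the integrable function $\int|s|\,\nu_t(ds)$. Lemma 1 therefore still applies on all sufficiently short intervals. As the feedback we take

$$
\Theta(t,d)=-(1-w(t))\operatorname{Sign}\big(g(y(t)+d)-g(y(t)-d)\big),
$$

where $\operatorname{Sign}0=[-1,1]$. It satisfies the hypotheses of Lemma 1.

Define $\beta$, $\mu^\pm$ and $Y^\pm$ by (2.9). If $g(Y^+)>g(Y^-)$, then $\theta=-1+w$, so $0\le(1+\beta)/2\le w$. If $g(Y^-)>g(Y^+)$, then likewise $0\le(1-\beta)/2\le w$. In all cases, for a.a. $t$ and every $s$,

$$
\frac{1+\beta}2g(Y^+)+\frac{1-\beta}2g(Y^-)\le(1-w)\min_\pm g(Y^\pm)+w\max_\pm g(Y^\pm)\le g(y).
$$

The last inequality is (2.2) on $E$ and quasiconcavity outside $E$.

Here $z=0$, so $X^\pm=Y^\pm$ and both copies satisfy the end conditions. Multiply the last display by $k(s)\ge0$ and integrate with respect to $\nu_t(ds)\,dt$. Together with $\mu^++\mu^-=2\nu$ and (2.12), this gives (2.6). Step 4 of Lemma 2, with compactly supported test functions, and the proof of Proposition 1 now apply unchanged.

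(b) Sufficiency follows from (a) and Lemma 3. Suppose that $g$ is not quasiconcave. We show that it has a strict local minimum along some line.

There is a segment, with direction $e$, on which the minimum of $g$ is smaller than both end values. Let $r_*$ be the first minimum point in the direction $e$. If $g$ is analytic, this is already a strict local minimum along the segment.

In the $C^1$ case, $q=\nabla g(r_*)$ is nonzero and orthogonal to $e$. Near $r_*$, in the plane with directions $e$ and $q$, the level set is a curve $r_*+xe+\omega(x)q$, and $g$ increases in the direction $q$. For small $a>0$,

$$
\omega(-a)<0,\qquad\omega(0)=0,\qquad\omega(a)\le0 .
$$

For small $c>0$, the function $\omega(x)-cx$ therefore attains its maximum on $[-a,a]$ only at interior points. This maximum is a convex function of $c$, so it is differentiable for all but countably many $c$. For such $c$ the maximum point is unique. The line of slope $c$ through the corresponding point of the curve lies strictly above the curve nearby, except at that point. Hence $g$ has a strict local minimum along this line.

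Take the point found as $y_0=y_1$, and let $e$ now denote the direction of the line. Put $k=1$, $h(\pm e)=0$, and $h=+\infty$ elsewhere. These data are admissible. For small $T$, every competitor costs more than $Tg(y_0)$, while fine zigzags approach that value. □

## 4. A comparison: time-dependent control costs.

The two clocks in Lemma 2 require the problem to be autonomous. The next result shows that this restriction is essential. Its sufficiency part is, in substance, the result of [5] and [18]. Its necessity part shows that their concavity requirement cannot be weakened for time-dependent problems.

**Proposition 2.** *Let $g,G$ be of class $C^2$ on $D$, and let $0<\Lambda\le+\infty$. In $(\mathsf P)$, allow any continuous function $h=h(t,s)$. Then $(\mathsf P)$ has an optimal control for all admissible data with $L\le\Lambda$ if and only if $K_\lambda$ is concave for $|\lambda|\le\Lambda$. For $\Lambda=+\infty$, this means that $G$ is affine and $g$ is concave.*

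*Proof.* If the $K_\lambda$ are concave, then (2.8) holds with $\theta=0$, and we may take $\Theta=\{0\}$ in Lemma 2. Both clocks are then the identity, so the dependence of $h$ on $t$ does not affect the proofs of Lemma 2 and Proposition 1.

Otherwise there are $|\lambda_0|<\Lambda$, $y_0\in D$ and a unit vector $e$ with $K_{\lambda_0}''(y_0)(e,e)>0$. Solve $\lambda'=-\nabla K_\lambda(y_0)$ with $\lambda(0)=\lambda_0$, and put

$$
S=\{-1,1\},\qquad H(s)=-G(y_0)+se,\qquad h(t,s)=-\lambda(t)\cdot H(s),\qquad\varphi(r)=\lambda(T)\cdot r .
$$

With $Q$ a small ball around $y_0$ and $T$ small, these data are admissible and $L\le\Lambda$. The relaxed control $\bar\nu$ with equal weights has trajectory $\bar y\equiv y_0$.

Formula (2.16) now holds without its second integral. For $d=y-y_0$, the state equation gives $|(d^\perp)'|\le C|d|$, where $d^\perp$ is the component orthogonal to $e$. As in the proof of (2.17), for small $T$,

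$$
\Phi(u)-\Phi(\bar\nu)\ge c\|d\|_{L^2}^2>0
$$

for every ordinary control $u$. Since $\inf(\mathsf P)\le\Phi(\bar\nu)$, there is no optimal control.

Finally, suppose that $K_\lambda$ is concave for all $\lambda$. Then $g=K_0$ is concave. Dividing $K_{\pm j\lambda}$ by $j$ and letting $j\to\infty$ shows that both $\lambda\cdot G$ and $-\lambda\cdot G$ are concave, so $G$ is affine. The converse is clear. □
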